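# Optimal Code Matrices for Every $p>2$: $\Lambda(p)$ Sets of Maximal Size in Deterministic Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract** The fast dimension reduction of Ailon and Liberty rests on $k$ rows of the $d\times d$ Walsh–Hadamard matrix whose span has equivalent $L_2$ and $L_4$ norms. Dual BCH codes supply such rows up to the limit $k=\Theta(d^{1/2})$, and they reach the analogous limit $\Theta(d^{2/p})$ for every even exponent $p$. For other exponents, Bourgain's solution of the $\Lambda(p)$ problem shows that $d^{2/p}$ random rows work, but no efficient deterministic choice was known. We give one. For every real $p>2$, we select at least $d^{2/p}$ rows in time polynomial in $d$, with a $\Lambda(p)$ constant depending only on $p$. This yields explicit code matrices of optimal $\ell_2\to\ell_p$ norm for all $k\le d$, and explicit Euclidean sections of $\ell_p^d$ of optimal dimension. The construction is a concatenated code whose outer code comes from a high-dimensional expander.

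**Keywords** $\Lambda(p)$ sets · Derandomization · Error correcting codes · Euclidean sections · Dimension reduction

## 1 Introduction

Selecting rows of a Fourier matrix is a standard way to obtain a linear map that is fast to apply and yet behaves like a random one. Ailon and Liberty [1] isolated the property of the selected $k\times d$ matrix $B$ that their Johnson–Lindenstrauss transform needs: $\|B^T\|_{2\to4}=O(d^{1/4}k^{-1/2})$. They obtained it from dual BCH codes. No matrix with unit columns has this property when $k\gg d^{1/2}$. Their concentration argument works for any exponent $p>2$, however, and the limit then becomes $d^{2/p}$. Which codes play the role of BCH codes when $p$ is not an even integer?

This is the constructive form of a classical question. A set $S$ of characters has *$\Lambda(p)$ constant* at most $K$ if $\|f\|_p\le K\|f\|_2$ for every $f$ in its span. In a group of order $d$ this forces $|S|\le K^2d^{2/p}$. For even $p$, sets of this size were constructed by Rudin [2] in the integers, and Hajela [3] treated the Walsh system. Bourgain [4] proved that they exist for every $p>2$. His proof and the later ones [5, 6] select the set at random. Demeter, Jung and Ryou [7] record that no analogue of Rudin's examples is known for other exponents.

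Some partial substitutes exist. Decoupling [8] shows that lattice paraboloids have the right size at $p=2+4/m$, with a constant $d^{o(1)}$. Deng, Fan, Guo, Guo and Luo [9] recently proved that the lattice parabola has bounded constant for all $p<6$. Tensor powers of a small random example, as used by Indyk and Szarek [10] for $\ell_1$, reduce the number of random bits to $d^\gamma$.

### 1.1 Our Results

We derandomize Bourgain's theorem for the Walsh system, for every $p>2$, with maximal size and bounded constant. Table 1 gives the comparison.

**Table 1** Sets selected from $d$ characters. In the two lattice rows, $d$ is the size of the ambient box.

| Construction | Exponent | Size | Constant | Randomness |
|---|---|---|---|---|
| Rudin's sets, BCH codes | even $p$ | $\Theta(d^{2/p})$ | $O(1)$ | none |
| Bourgain | all $p>2$ | $d^{2/p}$ | $O(1)$ | a random set |
| Tensor powers | all $p>2$ | $d^{2/p}$ | $2^{O(1/\gamma)}$ | $d^\gamma$ bits |
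| Paraboloids | $p=2+4/m$ | $\Theta(d^{2/p})$ | $d^{o(1)}$ | none |
| Parabola | $p<6$ | $\Theta(d^{1/3})$ | $O(1)$ | none |
| This work | all $p>2$ | $d^{2/p}$ | $O(1)$ | none |

The construction is a concatenation with varying inner codes, in the spirit of Justesen [11]. A frequency is cut into *windows* of $\Theta(\log\log d)$ bits, and each window must lie in a small set found by search. The plain product of these sets has the right size, but it loses a constant factor per window. Three steps remove the loss.

First, an outer code ensures that only $\varepsilon D+O(1)$ windows are needed to analyze concentration on a set of density $2^{-D}$ (Sect. 4). This makes the loss per window affordable, but the redundancy of the code costs a power of $d$ in size.

Second, we recover that power by making the inner sets denser than a $\Lambda(p)$ set can be. This is possible because two collections of windows that carry the same information give a strictly better estimate together than either gives alone (Sects. 5–7).

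Third, a factor $\exp((\log d)^{1-\eta})$ remains, caused by very small sets. We remove it by gluing a bounded number of blocks of very different lengths (Sect. 8).

## 2 Preliminaries

Logarithms are binary, and $d=2^n$. On a binary vector space $\Omega$, write $\chi_\xi(x)=(-1)^{\langle\xi,x\rangle}$. We use $\mathbb E$ for the uniform average and $\mu(E)=|E|/|\Omega|$ for density. Functions are real, with norms taken with respect to $\mathbb E$. The *spectrum* of $f$ is the support of $\hat f(\xi)=\mathbb E f\chi_\xi$. Matrix norms refer to the usual $\ell_p$ spaces.

**Definition 2.1** ([1]) The *code matrix* of $S\subseteq\mathbb F_2^n$ has entries $|S|^{-1/2}\chi_\xi(x)$, with rows $\xi\in S$ and columns $x\in\mathbb F_2^n$.

The exponent $p$ is fixed, and $\beta=1-2/p$. If $p$ is irrational, the algorithm is given its first $O(\log n)$ digits. Every numerical test below tolerates a constant factor, so finite precision suffices.

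### 2.1 Statement of the Theorems

**Theorem 2.1** *For every $p>2$ there are a constant $C_p$ and a deterministic algorithm that, given $d=2^n$, runs in time polynomial in $d$ and outputs $S\subseteq\mathbb F_2^n$ with $|S|\ge d^{2/p}$ such that*
$$\|f\|_p\le C_p\|f\|_2\qquad\text{for every } f \text{ with spectrum in } S.$$

**Theorem 2.2** *For every $p>2$ and all $k\le d=2^n$, one can construct in deterministic polynomial time a $k\times d$ code matrix $B$ with*
$$\|B^T\|_{2\to p}=O_p\big(\max\{1,\ d^{1/p}k^{-1/2}\}\big).$$
*This is optimal up to the constant among all matrices with unit columns.*

*Proof* A $\Lambda(p)$ constant $K$ gives the norm bound $Kd^{1/p}k^{-1/2}$. For $k\le|S|$, take a subset of $S$. For $|S|<k\le d/2$, greedily cover $k$ points by $j=O(k/|S|)$ translates of $S$. Their union has constant at most $C_p\sqrt j$. For $k>d/2$, any rows give norm at most $\sqrt2$. For the lower bounds, test $B^T$ on a column of $B$ and on a random unit vector. □

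Three consequences follow.

- The space $\ell_2^k$ embeds explicitly into $\ell_p^{O(k^{p/2})}$ with constant distortion, by a scaled sign matrix that is applied with one fast Walsh–Hadamard transform.
- Place the set for $d=2^n$ in the $n$th dyadic block of the Walsh system. By Paley's inequality [12], the union is a $\Lambda(p)$ set. By its size, it is not $\Lambda(q)$ for any $q>p$.
- Let $1/s=1/2-1/p$ and $k\le d^{2/p}$. Hölder's inequality in place of Cauchy–Schwarz in [1, Corollary 5.1] shows that random signs followed by $B$ give Johnson–Lindenstrauss concentration on all unit vectors with $\ell_s$ norm $O(d^{-1/p})$. So the deterministic matrix of [1] has a counterpart for every $k\le d^{1-\delta}$.

The rest of the paper proves Theorem 2.1. We may assume that $n$ is large.

## 3 Tools from Fourier Analysis

Let $P_S$ be the orthogonal projection onto the functions with spectrum in $S$. Its entries are $P_S(x,y)=|\Omega|^{-1}\sum_{\xi\in S}\chi_\xi(x+y)$. Let $P_S[E]$ be the principal submatrix on $E$, and put
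$$m_S(E)=\|P_S[E]\|_{2\to2}=\max_f\mathbb E[f^21_E]=\max_g\|P_Sg\|_2^2 .$$
Here $f$ and $g$ are unit vectors in $L_2$, with $f$ having spectrum in $S$ and $g$ supported on $E$. This quantity is monotone in $S$ and $E$, subadditive in $E$, and unchanged by translating $S$. We often bound the norm of a symmetric matrix by its largest absolute row sum.

Let $W$ be a finite set of windows, let $M=2^b$, and let $\Omega_W=(\mathbb F_2^b)^W$. For $T\subseteq W$, let $V_T$ be the subspace supported on $T$. Its cosets are the *$T$-fibers*, and $\mathbb E_T$ averages over them. A set is *$\kappa$-sparse along $T$* if it has at most $M^{\kappa|T|}$ points on each $T$-fiber. Given sets $S_v\subseteq\mathbb F_2^b$, write $R_T=\prod_{v\in T}S_v$. For $S\subseteq\Omega_W$ and $z\in\Omega_T$, the *slice* $S^z$ is $\{\xi:(z,\xi)\in S\}$.

**Lemma 3.1** *Let $f$ have spectrum in $S\subseteq R_W$.*

*(a) Let $T,Y$ be disjoint and let $A$ be $V_T$-invariant. If the trace of $A$ on every $Y$-fiber has $m_{R_Y}$ at most $m$, then $\mathbb E_Y[1_A\mathbb E_Tf^2]\le m\,\mathbb E_{T\cup Y}f^2$.*

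*(b) If $\bar E$ is the projection of $E$ to $\Omega_{W\setminus T}$, then*
$$m_S(E)\le\max_{T\text{-fibers }F}m_{R_T}(E\cap F)\cdot\max_z m_{S^z}(\bar E).$$

*Proof* Write $f=\sum_z\chi_z(x_T)f_z(x_{W\setminus T})$. Then $\mathbb E_Tf^2=\sum_zf_z^2$, and $f_z$ has spectrum in $S^z$. For (a), apply the definition of $m$ to each $f_z$ on each $Y$-fiber. For (b), apply it first to $f$ on each $T$-fiber and then to each $f_z$. □

Part (b) holds, with the same proof, for two factors of different dimensions.

Given $E$, let $N_T(x)=|E\cap(x+V_T)|$. For disjoint $T,Y$ and $x\in E+V_T$, define
$$h(Y|T)=\log\frac{N_{T\cup Y}}{N_T},\qquad D(Y|T)=b|Y|-h(Y|T),\qquad D_Y=D(Y|\emptyset).$$
The first two functions are $V_T$-invariant, and $D_{T\cup Y}=D_T+D(Y|T)$ on $E$. The density of $E$ on the $T$-fiber through $x\in E$ is $2^{-D_T}$. Since $N_T$ sums to $N_{T\cup Y}$ over a $Y$-fiber,
$$\text{each $Y$-fiber has at most $2^h$ points of $E+V_T$ with } h(Y|T)\le h. \tag{3.1}$$

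**Lemma 3.2** *Let $0<\pi\le1$ and $w=b|W|$. In time $2^{O(w)}$ one can find $S\subseteq R_W$ such that, for all $X\subseteq W$ and $z\in R_{W\setminus X}$, the entries of $P_{S^z}-\pi P_{R_X}$ have absolute value at most*
$$10w\big(1+\sqrt{\pi|R_X|}\big)M^{-|X|}.$$

We call such a subset *$\pi$-balanced*.

*Proof* Keep each point independently with probability $\pi$. There are at most $2^{2w}$ conditions, and by Bernstein's inequality each fails with probability at most $2e^{-10w}$. The exponential moments behind this bound form a pessimistic estimator, so the points can be decided one at a time [13]. □

## 4 Tools from Error Correcting Codes

For a subspace $\mathcal C\subseteq\Omega_W$, call a set *invariant* if it is a union of cosets of $\mathcal C^\perp$. Property (ii) below is an analogue, for arbitrary sets, of the subspace design property [14]. The code is a relative of expander codes [15].

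**Theorem 4.1** *For $0<\varepsilon<1/2$ there is $C_\varepsilon$ with the following property. Given $b\ge C_\varepsilon$ and $\ell\ge C_\varepsilon b$, one can construct in time $2^{O(\ell)}$ a set $W$ of $r$ windows and a subspace $\mathcal C\subseteq\Omega_W$ of dimension $\ell$ such that:*

*(i) $\dim(\mathcal C^\perp\cap V_T)\le\varepsilon b|T|$ for all $T$. In particular, $rb\le(1+2\varepsilon)\ell$.*

*(ii) Let $E$ be invariant with $\mu(E)\le2^{-D}$, $D\ge0$, and let $|X|\le r/C_\varepsilon$. Then there are $U\subseteq W\setminus X$ and an invariant $E'\subseteq E$ with*
$$|U|\le\varepsilon D+1,\qquad\mu(E')\ge2^{-\varepsilon D}\mu(E)/C_\varepsilon,\qquad\mathbb E_U1_{E'}\le C_\varepsilon2^{-D}.$$

We use the complexes of Kaufman and Oppenheim [16] in the following form; see [17, Sect. 4 and Corollary 5.8].

**Theorem 4.2** *For all $s$ and $\lambda>0$ there is an explicit sequence of regular hypergraphs, of fixed degree and fixed edge size at least $s$, whose numbers of vertices tend to infinity with bounded consecutive ratios, and which have the following property. Let $v_1,\dots,v_s$ be the first vertices of a uniformly random edge in random order. Conditionally on any of the other $v$'s, a function of $v_i$ and a function of $v_j$, $i\ne j$, have correlation at most $\lambda$ in absolute value.*

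Replacing each vertex by $j$ copies, and each edge by all its lifts, preserves this property. Using boundedly many values of $j$, we obtain every large number of vertices up to a factor $1+\varepsilon/25$.

Functions of two disjoint groups of $a$ and $a'$ of the variables have correlation at most $aa'\lambda$, also conditionally (compare [18]). This follows by induction from
$$\operatorname{Cov}(\varphi,\psi)=\mathbb E\operatorname{Cov}(\varphi,\psi\mid v_i)+\operatorname{Cov}(\mathbb E[\varphi\mid v_i],\psi).$$
Hence, for $[0,1]$-valued functions $\varphi_i$ of disjoint groups, and also conditionally on a further variable,
$$\mathbb E\prod\varphi_i\le\prod\mathbb E\varphi_i+s^2\lambda. \tag{4.1}$$

*Proof of Theorem 4.1.* Let $c=\lceil400/\varepsilon^2\rceil$, and let $L\ge2^{1/\varepsilon}$ be a large constant. Put $t=\lceil2\log L\rceil+1$ and $\alpha_0=L^{-ct}/20$. Split $v_1,\dots,v_s$ into groups $J_1,\dots,J_t$ of size $c-1$ and a group $I$, where $|I|$ is the least integer with $(1-1/(8c))^{|I|}\le\alpha_0$. Thus $s=O_c(\log^2L)$. Write $J=\bigcup J_i$ and take $\lambda=\alpha_0/s^2$. The windows are the vertices of a hypergraph on $r_0$ vertices, where $1+\varepsilon/5\le r_0b/\ell\le1+\varepsilon/4$.

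*The code.* A *check* is an edge together with a $c$-subset of it, called its support. Every vertex lies in the same bounded number $\Delta$ of checks. Embed $\mathbb F_2^b$ linearly in the polynomials of degree less than $\lfloor\Delta/2\rfloor$ over $\mathbb F_{2^w}$, where $w=\lceil b/\lfloor\Delta/2\rfloor\rceil$. Give the checks at each vertex distinct evaluation points. A check requires that the $c$ evaluations assigned to it sum to zero. The resulting code $\mathcal C_0$ has codimension at most $4r_0b/c\le\varepsilon^2r_0b/100$.

A nonzero symbol has nonzero evaluation in more than half of its checks. Suppose a nonzero codeword has support of density $u<1/(8c)$. A random check at a random support vertex contains another support vertex with probability at most $c(u+\lambda)\le1/4$. So some check has exactly one nonzero term, which is impossible. Thus $\mathcal C_0$ has relative distance at least $1/(8c)$.

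*One averaging step.* Let $g:\Omega\to[0,1]$ have spectrum in $\mathcal C_0$ and mean $\alpha\in(0,\alpha_0]$. Put
$$G_v=\{\mathbb E_vg>1/L\},\qquad\omega_v=\mathbb E[g1_{G_v^c}]/\alpha,$$
and let $\omega$ be the average of $\omega_v$. We claim that
$$\omega\ge2L^{-\varepsilon}. \tag{4.2}$$

Let $g_J=\mathbb E_Jg$. Pointwise, $g_J1_{g_J\ge10\alpha_0}\le|g_J-\mathbb E_Ig_J|+g_J\mathbb E_Ig_J/(10\alpha_0)$. Therefore
$$\mathbb E[g1_{g_J\ge10\alpha_0}]\le\sum_{v\in I}\|g_J-\mathbb E_vg_J\|_1+\frac{\|\mathbb E_Ig\|_2^2}{10\alpha_0}. \tag{4.3}$$
We average each of the three terms over $I$ and $J$.

For the left side, let $Q_v\psi=1_{G_v}\mathbb E_v(g\psi)/\mathbb E_vg$. Apply the operators $Q_v$, $v\in J$, successively to the constant $1$. The result is at most $\min(1,L^{|J|}g_J)$. Its mean under the density $g/\alpha$ is at least $1-\sum_{v\in J}\omega_v$, since each operator lowers that mean by at most $\omega_v$. Wherever the result is at least $1/2$, we have $g_J\ge10\alpha_0$. So the left side averages at least $(1-2s\omega)\alpha$.

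For the sum, let $\mathbb E_{v,J}$ be the Fourier projection onto those $\xi$ for which $\xi_v$ evaluates to zero in every check supported on some $\{v\}\cup J_i$. It averages over a subspace of $V_v$. The checks give $g_J=\mathbb E_J\mathbb E_{v,J}g$. Since $\mu(G_v)\le L\alpha$,
$$\|g_J-\mathbb E_vg_J\|_1\le\|\mathbb E_{v,J}g-\mathbb E_vg\|_1\le2\omega_v\alpha+\sqrt{L\alpha}\,\|\mathbb E_{v,J}g-\mathbb E_vg\|_2 .$$
Given $v$, a frequency with $\xi_v\ne0$ survives the projection with probability at most $2^{-t}+\alpha_0\le L^{-2}$, by (4.1). By Parseval, the sum averages at most $s(2\omega+L^{-1/2})\alpha$.

For the last term, the distance and (4.1) show that $\|\mathbb E_Ig\|_2^2$ averages at most $\alpha^2+2\alpha_0\alpha\le3\alpha_0\alpha$.

Thus (4.3) gives $7/10\le4s\omega+sL^{-1/2}$. This implies (4.2) when $L$ is large.

*Property (ii).* Start with $E_0=E$ and $U_0=\emptyset$, and maintain $\mathbb E_{U_j}1_{E_j}\le L^{-j}$. While $L^j2^{-D}\le\alpha_0$, apply (4.2) to $g=L^j\mathbb E_{U_j}1_{E_j}$. If $|X|\le L^{-\varepsilon}r_0$, some $v\notin X$ has $\omega_v\ge L^{-\varepsilon}$. Set $U_{j+1}=U_j\cup\{v\}$ and $E_{j+1}=E_j\setminus G_v$. Then $\mu(E_{j+1})=\omega_v\mu(E_j)$. The process stops after at most $D/\log L+1$ steps, which proves (ii) for $\mathcal C_0$. The property passes to subcodes, and it survives the deletion of windows on which the code vanishes.

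*Property (i).* Choose $T_0$ maximizing $\dim(\mathcal C_0^\perp\cap V_T)-\varepsilon b|T|$. Then $|T_0|\le\varepsilon r_0/100$. Keep the codewords that vanish on $T_0$, and delete those windows. By maximality, the new code satisfies (i). Its dimension is at least $\ell$.

Now enlarge the dual one vector at a time until the code has dimension $\ell$. Choose each new vector outside the sum of the current dual and $\bigcup_{|T|\le r/2}V_T$. This is possible because that sum has at most $2^{\varepsilon rb/4+r+rb/2}<2^{rb}$ elements. The additions do not affect (i) for $|T|\le r/2$. For larger $T$, (i) holds because the whole dual has dimension at most $\varepsilon rb/4$. □

## 5 Finding the Inner Sets

A product of good sets of density $M^{-\theta}$ satisfies roughly $m(E)\le\mu(E)^\theta$. We need a strict improvement on this for sets that are sparse in all proper directions.

**Definition 5.1** Let $0<\eta\le\rho\le\theta/4$ and $\theta<1$. A family of sets $S_v\subseteq\mathbb F_2^b$ is *$(\theta,\rho,\eta,K)$-admissible* if $M^{-\theta-\eta}\le\mu(S_v)\le M^{-\theta+\eta}$ and the following holds. Whenever a nonempty $E\subseteq\Omega_X$ is $\rho$-sparse along every proper subset of $X$,
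$$m_{R_X}(E)\le K\,2^{-(\theta-\eta)D-\rho\min(D,h)},\qquad\text{where } h=\log|E|,\quad D=b|X|-h. \tag{5.1}$$

The bound increases with $h$, so it also holds for any $h\in[\log|E|,\,b|X|]$.

**Lemma 5.1** *Let $0<\theta<1$, $a=\theta(1-\theta)/40$ and $\rho=(1-\theta)a/8$. For every $\eta\in(0,\rho]$ there is $K$ such that, for large $n$ and $b=\lfloor\frac12\log n\rfloor$, a $(\theta,\rho,\eta,K)$-admissible family of $n$ sets can be found in time $2^{O(n)}$. Its members satisfy (P1) below.*

*Proof* Put $\delta=M^{-\theta}$. Choose the sets $S$ one after another, subject to three conditions.

- **(P1)** $\delta/2\le\mu(S)\le2\delta$, and the off-diagonal entries of $P_S$ are at most $b\sqrt{\delta/M}$ in absolute value.
- **(P2)** $m_S(E)\le C(\mu(E)^{(1+\theta)/2}+\delta M^\eta)$ for all $E$, where $C=C(\theta,\eta)$.
- **(P3)** $m_{S\times S'}(\Gamma)\le5\delta M^{-a}$ for every earlier set $S'$ and every graph $\Gamma$ of a permutation of $\mathbb F_2^b$.

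Exhaustive search takes time $2^{O(M\log M)}\mathrm{poly}(n)$. It succeeds because a random set of density $\delta$ satisfies all three conditions with probability $1-o(1)$. For (P1) this is Bernstein's inequality.

*Condition (P2).* This is a variant of the estimates in [4, 5]. We give a short proof by sample compression, as in the analysis of the perceptron; see [6] for a greedy proof of Bourgain's theorem. Define $q\in(1,2)$ by $2/q-1=(1+\theta)/2$, and put $\Phi(g)=\|g\|_q^2+\delta M^\eta\|g\|_2^2$. By Hölder's inequality, it suffices to show that $\sum_{\xi\in S}\hat g(\xi)^2=O(1)$ whenever $\Phi(g)=1$.

A *constraint* on a function $u$ has the form $\pm\hat u(\xi)\ge2^{-j}$, with $1\le j\le b$. For a feasible list $\mathcal L$ of constraints, let $g_{\mathcal L}$ minimize $\Phi$ subject to $\mathcal L$. If $\Phi(g_{\mathcal L})\le1$, then by Parseval the set $\{\xi:|\hat g_{\mathcal L}(\xi)|\ge2^{-j-1}\}$ meets $S$ in at most $4^{j+1}M^{-\eta}$ points on average. By Chernoff's bound, it meets $S$ in more than
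$$6(|\mathcal L|+1)/\eta+4^{j+2}M^{-\eta/2} \tag{5.2}$$
points with probability at most $M^{-3(|\mathcal L|+1)}$. There are at most $M^{2i}$ lists of length $i$. So with probability $1-o(1)$, (5.2) is an upper bound for all $\mathcal L$ and $j$.

Now fix $g$. Say that $\xi\in S$ has level $j$ if $2^{-j}<|\hat g(\xi)|\le2^{1-j}$. Levels above $b$ contribute at most $1$ in total. Start with the empty list and treat $j=1,\dots,b$ in order. While some $\xi$ of level $j$ has $|\hat g_{\mathcal L}(\xi)|<2^{-j-1}$, append the constraint $\pm\hat u(\xi)\ge2^{-j}$ that $g$ satisfies.

Uniform convexity [19] gives $\Phi(u)-\Phi(g_{\mathcal L})\ge\frac{q-1}2\|u-g_{\mathcal L}\|_q^2$ for feasible $u$. So each addition raises the minimum by $\Omega(4^{-j})$, and the minimum never exceeds $1$. The lists $\mathcal L_j$ at the end of each level therefore satisfy $\sum_j4^{-j}|\mathcal L_j|=O(1)$. The number of points of level $j$ is at most (5.2) with $\mathcal L=\mathcal L_j$. Summing with weights $4^{1-j}$ proves (P2).

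*Condition (P3).* We subsample, as is done for dense constraint satisfaction problems [20]. For $x\ne0$, let $u(x)=P_S(x,0)\sqrt{M/\delta}$, and let $u(0)=0$. Define $u'$ likewise from $S'$, so that $|u'|\le b$. Put $s=\lceil M^{7a}\rceil$.

Consider points $x_1,\dots,x_s$ whose pairwise sums are distinct and nonzero, arbitrary points $y_i$, and signs $e_i$. The quantity
$$\sum_{i<j}e_ie_j\,u(x_i+x_j)\,u'(y_i+y_j) \tag{5.3}$$
is a sum over $\xi$ of independent centered variables. Each is bounded by $s^2b/\sqrt{\delta M}\le1$, and by Parseval their total variance is at most $s^2b^2/2$. So (5.3) exceeds $s^{3/2}b^2$ in absolute value with probability at most $2e^{-sb^2/2}$. This allows a union bound over the $(2M^2)^s$ choices and the at most $n$ earlier sets.

Assume these bounds and (P1). For a permutation $\varphi$, let $H(x,y)=u(x+y)u'(\varphi x+\varphi y)$. Suppose $H$ has an eigenvalue $\lambda$ with $|\lambda|>M^{1-a}$. The entries of an $\ell_2$-unit eigenvector are at most $b^2\sqrt M/|\lambda|$. Rescaling it gives $w:\mathbb F_2^b\to[-1,1]$ with
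$$|\mathbb E_{x,y}\,w(x)w(y)H(x,y)|\ge M^{-3a}b^{-4}.$$
Choose the $x_i$ independently and uniformly, set $y_i=\varphi x_i$, and choose independent signs with means $w(x_i)$. The pairwise sums fail to be distinct and nonzero with probability at most $s^4/M$. Averaging (5.3) gives
$$M^{-3a}b^{-4}\le4b^2s^{-1/2}+b^2s^4/M,$$
which is false for large $b$. Hence $m_{S\times S'}(\Gamma)\le4\delta^2+(\delta/M)M^{1-a}\le5\delta M^{-a}$.

*Admissibility.* For $|X|=1$, (5.1) follows from (P2). Let $|X|\ge2$. Sparsity gives $h\le b+\rho b|X|$, so $D\ge b|X|/3$.

As in the Stein–Tomas argument [21], we separate the diagonal of each kernel from its small remaining entries. Group the entries in a row of $P_{R_X}[E]$ by the set $Y$ of windows on which the two points differ. Each is at most $(2\delta)^{|X\setminus Y|}(b\sqrt{\delta/M})^{|Y|}$. There are at most $M^{\rho|Y|}$ of them if $Y\ne X$, and at most $2^h$ if $Y=X$. Thus
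$$m_{R_X}(E)\le(b+2)^{|X|}\,2^{-\theta D}\big(2^{-\theta h}+2^{-(1-\theta)(D-h)/2}\big).$$
This proves (5.1) whenever $D-h\ge ab|X|/4$, which always holds for $|X|\ge3$.

In the remaining case, $|X|=2$ and $D<(1+a/4)b$. By König's theorem, $E$ is a union of at most $M^\rho$ matchings. Then (P3) gives $m_{R_X}(E)\le5M^{\rho-\theta-a}$, which implies (5.1). □

## 6 Bounding Concentration in a Product

In this section $(S_v)_{v\in W}$ is any $(\theta,\rho,\eta,K)$-admissible family, and $m=m_{R_W}$. The function $f$ has spectrum in $R_W$, and $\|f\|_2=1$. Constants $C$ depend only on the four parameters.

**Lemma 6.1** *Fix $E\subseteq\Omega_W$ and disjoint $Y_1,\dots,Y_s\subseteq W$. Put $T_i=\bigcup_{j<i}Y_j$ and $D_i=\max(D(Y_i|T_i),0)$. Let $E^*$ consist of the points of $E$ at which $h(Y|T_i)\le\rho b|Y|$ for all $i$ and all $Y\subsetneq Y_i$. Then*
$$\mathbb E\Big[f^21_{E^*}\prod_i2^{(\theta-2\eta)D_i+\rho\min(D_i,\,b|Y_i|-D_i)}\Big]\le C^s.$$

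*Proof* Let $w_i$ be the $i$th factor, multiplied by the indicator of the points of $E+V_{T_i}$ that satisfy the conditions for $i$. It is $V_{T_i}$-invariant. By (3.1), the part of its support with $\lfloor D_i\rfloor=j$ has at most $2^{b|Y_i|-j}$ points on each $Y_i$-fiber, and is $\rho$-sparse along the proper subsets of $Y_i$. Lemma 3.1(a) and (5.1) give
$$\mathbb E_{Y_i}[w_i\,\mathbb E_{T_i}f^2]\le4K\sum_{j\ge0}2^{-\eta j}\;\mathbb E_{T_i\cup Y_i}f^2 .$$
Apply this for $i=1,\dots,s$ in turn. □

Taking all the windows as singletons gives the basic bound
$$m(E)\le C^{|W|}\mu(E)^{\theta-2\eta}. \tag{6.1}$$
The next lemma either improves on (6.1) or finds a large set of windows along which much of $E$ is sparse.

**Lemma 6.2** *Let $0<\kappa<1$ and $U'\subseteq U\subseteq W$. Suppose that $\mathbb E_U1_E\le2^{-D}$ and $\mathbb E_{U'}1_E\le2^{-D'}$. Then there are $X\subseteq U'$ and $E'\subseteq E$ such that $\mu(E')\ge2^{-|U|}\mu(E)$, the set $E'$ is $\kappa$-sparse along $X$, and*
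$$m(E')\le C^{|U|}\,2^{-(\theta-2\eta)D-\rho\kappa(D'-b|X|)}.$$
*Every translation that preserves $E$ preserves $E'$.*

*Proof* Use Lemma 6.1 with the singletons of $U$, listing $U'$ first. At each point of $E$, record the windows of $U'$ with $D_i\ge(1-\kappa)b$. Let $X$ be the most frequent record, and let $E'$ be the set where it occurs.

On $E'$ we have $\sum D_i\ge D$. The windows of $U'\setminus X$ contribute at least $D'-b|X|$ to this sum, and each of them has $\min(D_i,b-D_i)\ge\kappa D_i$. This proves the bound.

For sparsity, fix the coordinates outside $X$ and reveal those of $X$ from last to first. By (3.1), each has at most $M^\kappa$ possible values. □

Two such sets of windows give more than one does.

**Lemma 6.3** *Let $X$ be the disjoint union of $X_1$ and $X_2$. If $E$ is $\kappa$-sparse along both, and $\mathbb E_X1_E\le2^{-D}$, then*
$$m(E)\le(C|X|)^{|X|}\,2^{-(\theta-2\eta)D-\rho^2((1-\kappa)b|X|-D)}.$$

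*Proof* For $x\in E$, build an ordered partition of $X$, starting from $T=\emptyset$. While some $Y\subseteq X\setminus T$ has $h(Y|T)>\rho b|Y|$, take a minimal such $Y$ as the next part and add it to $T$. Then take what remains, if anything, as the last part. The point $x$ lies in the set $E^*$ of this partition.

A part of the first kind contributes at least $(\theta-2\eta+\rho^2)D(Y|T)$ to the exponent in Lemma 6.1. The last part contributes at least $(\theta-2\eta)D(Y|T)+\rho^2h(Y|T)$. With $T$ now the union of the parts of the first kind, the total is at least
$$(\theta-2\eta-\rho^2)D_X+\rho^2\big(2D_T+b|X\setminus T|\big).$$

A $T$-fiber is covered by $M^{|T\setminus X_i|}$ of the $X_i$-fibers, so $D_T\ge b|T\cap X_i|-\kappa b|X_i|$. Adding these two inequalities gives $2D_T+b|X\setminus T|\ge(1-\kappa)b|X|$. Finally, sum over the at most $|X|^{|X|}$ ordered partitions. □

If there is no second set of windows, we gain instead from passing to a balanced subset. Define
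$$\sigma=(1-\theta)/4,\qquad\kappa=\rho^2\sigma/100,\qquad c=\rho\kappa^2. \tag{6.2}$$
These constants do not depend on $\eta$ or $K$.

**Proposition 6.4** *Let $\eta\le\kappa$, let $b$ be large, and let $r=|W|\le M^{\kappa/2}$. Let $S\subseteq R_W$ be $\pi$-balanced, and write $\mu(E)=2^{-D}$.*

*(a) For every $E$,*
$$m_S(E)\le C^r\,2^{-(\theta-3\eta)D-\min(cD,\ \log(1/\pi))}.$$

*(b) Let $\mathcal C$ be given by Theorem 4.1, with $\varepsilon$ small in terms of $\theta,\rho,\eta,K$, and with $b$ large in terms of $\varepsilon$. If $S'\subseteq S$ lies in one coset of $\mathcal C$ and $E$ is invariant, then*
$$m_{S'}(E)=O\big(2^{-(\theta-4\eta)D-\min(cD,\ \log(1/\pi))}\big),$$
*with a constant independent of $r$ and $b$.*

*Proof* It suffices to prove these bounds for $u\,\mu(E)$, where $f^2\ge u$ on $E$. Indeed, one can apply this to the top $2^{-j}$ fraction of the values of $f^2$, for each $j\ge\lfloor D\rfloor$, and sum a geometric series. In (b) the function $f^2$ is invariant, so these sets can be taken invariant. Since $u\,\mu(E')\le m_S(E')$ for $E'\subseteq E$, we may pass to a subset at the cost of its relative size.

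(a) Apply Lemma 6.2 with $U=U'=W$ to obtain $E_1$ and $X_1$, and put $w_1=b|X_1|$. If $w_1\le(1-\kappa)D$, we are done. Otherwise $X_1\ne\emptyset$, and sparsity gives
$$(1-\kappa)D<w_1\le(D+r)/(1-\kappa).$$
Let $T=W\setminus X_1$. Partition $E_1$ according to $j=\min(\lfloor D_T\rfloor,\lceil\sigma D\rceil)$, with $D_T$ computed from $E_1$. Let $E_2$ be the largest class. This costs a factor $O(2^{\eta D})$.

*Case $j=\lceil\sigma D\rceil$.* Apply Lemma 6.2 to $E_2$ with $U=W$, $U'=T$ and $D'=\sigma D$. We obtain $E_3$ and $X_2\subseteq T$; put $w_2=b|X_2|$. If $w_2\le\sigma D/2$, we are done.

Otherwise, apply Lemma 6.3 to $E_3$, with density exponent $(1-\kappa)\max(w_1,w_2)$. Its leading factor is at most $2^{\kappa(w_1+w_2)}$. Hence
$$-\log m(E_3)\ge(\theta-2\eta-3\kappa)\max(w_1,w_2)+\rho^2(1-\kappa)\min(w_1,w_2)\ge(\theta-2\eta+c)D. \tag{6.3}$$

*Case $j<\sigma D$.* On each $T$-fiber that it meets, $E_2$ has density between $2^{-j-1}$ and $2^{-j}$. Its projection $\bar E$ to $\Omega_{X_1}$ therefore has density at most $2^{j+1-D}$. By balance,
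$$m_{S^z}(\bar E)\le\pi\,m_{R_{X_1}}(\bar E)+M^\kappa\,2^{-(1+\theta-\eta)w_1/2}\,2^{w_1+j+1-D}.$$
Since $b\le w_1\le(1+2\kappa)(D+r)$, the second term is at most $C^r2^{-(\theta+\sigma-4\kappa)D}$. Lemma 3.1(b), with (6.1) for both factors, gives
$$m_S(E_2)\le C^r\big(\pi2^{-(\theta-2\eta)D}+2^{-(\theta+c)D}\big).$$

(b) If $D\ge rb/(4C_\varepsilon)$, then $C^r\le2^{\eta D}$ and (a) applies. Otherwise use Theorem 4.1(ii), followed by Lemma 6.2 on the resulting windows $U=U'$. Either we are done, or we obtain an invariant subset that is $\kappa$-sparse along some $X_1$ with $(1-\kappa)D<b|X_1|\le2D+O(1)$.

Then $|X_1|\le r/C_\varepsilon$, so we can repeat both steps while avoiding $X_1$. Either we are done, or we obtain $X_2$ with $b|X_2|>(1-\kappa)D$, and (6.3) applies. All the factors lost along the way multiply to $O(C^{O(\varepsilon D)})=O(2^{\eta D})$. □

## 7 Enlarging the Windows

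Proposition 6.4 needs $M$ to be a large power of the number of windows. Exhaustive search only gave $M\le\sqrt n$. We close this gap by merging a constant number of windows and taking a balanced subset. It is essential that the new parameter $\rho'$ does not depend on the number merged.

**Lemma 7.1** *Take the family of Lemma 5.1 and the constants (6.2). Let $0<\gamma\le c/2$, let $g\ge2$ be a fixed integer, and let $\eta$ be sufficiently small. Put*
$$b'=gb,\qquad M'=M^g,\qquad\pi=M'^{-\gamma},\qquad\theta'=\theta+\gamma,\qquad\rho'=\gamma^2/4.$$
*Divide the windows into groups $v$ of size $g$, discarding any remainder. In the product $R_v$ of each group choose a $\pi$-balanced subset $S'_v$. For large $n$, these sets form a $(\theta',\rho',8\eta,K')$-admissible family, with $K'$ independent of $n$. The off-diagonal entries of $P_{S'_v}$ are at most $\mu(S'_v)M'^{-2\nu}$ in absolute value, where $\nu=\sigma/(2g)$.*

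*Proof* Write $P_{S'_v}=\pi P_{R_v}+Q_v$. By balance, the entries of $Q_v$ are at most $M'^{-(1+\theta')/2+\eta}$. By (P1), the off-diagonal entries of $P_{R_v}$ are at most $2bM^{-2\sigma}\mu(R_v)$. These facts give the density condition and the last assertion.

Let $X$ be a set of groups, and let $E$ be $\rho'$-sparse along its proper subsets. Write $w=b'|X|$, $h=\log|E|$ and $D=w-h$.

*One group.* Apply Proposition 6.4(a) to its $g$ windows, and use $\min(cD,\gamma w)\ge\gamma D+\gamma\min(D,h)$.

*At least two groups, and $h\ge\sigma w$.* Since $h\le b'+\rho'w$, there are at most $2/\sigma$ groups. Apply Lemma 6.3 to the original windows, with one group as $X_1$ and the others as $X_2$. The leading factor is bounded, and the exponent is
$$(\theta-2\eta)D+\rho^2(h-\rho'w)\ge(\theta'-2\eta)D+\rho'w .$$

*At least two groups, and $h<\sigma w$.* Expand
$$\bigotimes_{v\in X}P_{S'_v}=\sum_{Y\subseteq X}\pi^{|X\setminus Y|}\,P_{R_{X\setminus Y}}\otimes\bigotimes_{v\in Y}Q_v .$$
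We claim that each term, restricted to $E$, has norm at most
$$2^{-\theta'w+(\theta'-\rho')h+3\eta w}. \tag{7.1}$$
Since $w\le2D$ and $2^{|X|}\le2^{\eta w}$, this implies (5.1). Put $y=b'|Y|$.

If $Y=X$, the row sums are at most $2^{h-(1+\theta')w/2+\eta w}\le2^{-\theta'w+\eta w}$.

Suppose that $y\le(1-\gamma/4)h$. The term is a Fourier multiplier whose symbol is bounded in absolute value by $\pi^{|X\setminus Y|}1_{R_X}$. By (6.1), its norm on $E$ is at most $2^{-\theta'w+\theta h+\gamma y+3\eta w}$, which gives (7.1).

Finally, suppose that $Y\ne X$ and $y>(1-\gamma/4)h$. Let $P=P_{R_{X\setminus Y}}$, and let $\bar E$ be the projection of $E$ to the groups outside $Y$. Each point of $\bar E$ has at most $2^{\rho'y}$ preimages in $E$. Positive semidefiniteness and (6.1) give, for $x\in\bar E$,
$$\sum_{x'\in\bar E}P(x,x')^2\le\|P[\bar E]\|_{2\to2}\,P(x,x)\le2^{-2\theta(w-y)+\theta h+4\eta w}.$$
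By Cauchy–Schwarz, the logarithm of each absolute row sum of our term is at most
$$-\theta'w+\frac{1+\theta}2\,h-\Big(\frac{1-\theta'}2-\rho'\Big)y+3\eta w .$$
The two middle terms total at most $(\theta+5\gamma/8+\rho')h\le(\theta'-\rho')h$. This proves (7.1). □

## 8 Reaching Size $d^{2/p}$

Call a set $S$ *$(\kappa,A)$-good*, where $A\ge1$, if for all $E$
$$m_S(E)=O\big(\mu(E)^{\beta+\kappa}+A\,\mu(S)\,|E|^{\beta-\kappa}\big). \tag{8.1}$$
In this section, implied constants depend only on $p$. A *$w$-cover* of $S$ is a superset of density at most $2^{-\beta w/4}$ that is a union of cosets of a subspace of codimension at most $w$.

### 8.1 Constructing One Block

**Lemma 8.1** *There is $\eta=\eta(p)>0$ with the following property. Let $n^{\eta/4}\le\ell\le n$, let $|\log\delta+\beta\ell|\le\eta\ell$, and let $\delta2^\ell$ be an integer. In time $2^{O(n)}$ one can construct an $(\eta,A)$-good set $S\subseteq\mathbb F_2^\ell$ of density $\delta$, where $\log A=\ell n^{-\eta}$. It has a $w$-cover whenever $\log^2n\le w\le\ell$.*

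*Proof* We choose the constants in the following order.

1. Choose $\gamma\le\beta/4$ so small that Lemma 7.1 applies for all $\theta\in[\beta/2,\beta]$. Put $\rho=\gamma^2/4$.
2. Choose $\gamma'\le\beta/4$ with $2\gamma'\le c$ for all these $\theta$, where $c$ is given by (6.2) with this $\rho$.
3. Put $\theta=\beta-\gamma'$ and $\zeta=(1-\beta)/8$. Take $\kappa$ from (6.2), and put $g=\lceil8/\kappa\rceil$.
4. Take $\nu$ from Lemma 7.1 with initial rate $\theta-\gamma$, and choose a small $\eta\le\min(\kappa,\nu\gamma'\zeta/100)$.

Lemmas 5.1 and 7.1 give a $(\theta,\rho,\eta,K)$-admissible family. We now write $S_v,b,M$ for its sets, window length and alphabet size. We have $b=O(\log n)$ and $M^{\kappa/2}\ge n$. Lastly, choose $\varepsilon\le\eta$ small enough for Proposition 6.4(b), and take the code $\mathcal C$ of dimension $\ell$ from Theorem 4.1.

Put $\pi=4\delta/\mu(R_W)$. Then $\log(1/\pi)\ge(\gamma'-5\eta)\ell\ge\gamma'(1-\zeta/4)\ell$. A $\pi$-balanced subset $S^+\subseteq R_W$ has density at least $2\delta$, so some coset of $\mathcal C$ contains at least $\delta2^\ell$ of its points. Translate exactly that many into $\mathcal C\cong\mathbb F_2^\ell$, and call the result $S$.

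For a cover, take $T$ with $w/2\le b|T|\le w$, and keep only the conditions on the windows of $T$. By Theorem 4.1(i), the resulting subset of $\mathcal C$ has density at most $M^{-(\theta-\eta-\varepsilon)|T|}\le2^{-\beta w/4}$.

A set of $2^z$ points in the domain $\Omega_W/\mathcal C^\perp$ lifts to an invariant set $E\subseteq\Omega_W$ of density $2^{-D}$, where $D=\ell-z$.

*Large sets: $z\ge\zeta\ell$.* Here $\min(cD,\log(1/\pi))\ge\gamma'(1+\zeta/2)D$. Proposition 6.4(b) gives the bound $O(2^{-(\beta+\eta)D})$.

*Small sets: $z<\zeta\ell$.* For $x\in E$, choose $T$ maximizing $\log N_T(x)-\nu b|T|$, and let $E_T$ be the set of points with this choice. On $E_T$, maximality and Theorem 4.1(i) give
$$\nu b|T|\le\log N_T\le z+\varepsilon b|T|,\qquad h(Y|T)\le\nu b|Y|\quad\text{for all }Y\subseteq W\setminus T.$$
In particular, $b|T|\le2z/\nu$ when $E_T\ne\emptyset$. By (6.1), the trace of $E_T$ on a $T$-fiber has $m_{R_T}$ at most
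$$\mu(R_T)\,2^{\theta z}M^{5\eta|T|}\le\mu(R_T)\,2^{(\theta+12\eta/\nu)z}M^{-\eta|T|}.$$

By (3.1), the projection of $E_T$ to the other windows is $\nu$-sparse along every $Y$. The entry bound in Lemma 7.1 shows that the absolute row sums on this projection are at most $\mu(R_{W\setminus T})(1+M^{-\nu})^r$. Apply Lemma 3.1(b) and sum over $T$:
$$m_{R_W}(E)\le\mu(R_W)\,2^{(\beta-\eta)z}(1+M^{-\eta})^{2r}\le A\,\mu(R_W)\,2^{(\beta-\eta)z}.$$

The entries of $P_{S^+}-\pi P_{R_W}$ are $O(\ell\sqrt{\delta2^{-\ell}})$, and $|E|\le2^{(\zeta+2\varepsilon)\ell}$. So this difference has norm at most $\delta$ on $E$. Hence $m_{S^+}(E)\le5A\delta\,2^{(\beta-\eta)z}$. □

### 8.2 Gluing Two Blocks

To shrink $A$, we put a much shorter and slightly denser block in front, and let it shift the longer one.

**Lemma 8.2** *Let $0<\kappa\le\eta$ be a constant, and put $\tau=\kappa\beta(1-\beta)/160$. Let $\ell\ge n^{\eta/4}$, $\ell+\ell'\le n$ and $w=(1-\beta)\ell/4$. Suppose that:*

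- *$S_1\subseteq\mathbb F_2^\ell$ is $(\kappa,A_1)$-good, with density $\delta_1=\Theta(2^{(\tau-\beta)\ell})$;*
- *$S_2\subseteq\mathbb F_2^{\ell'}$ is $(\kappa,A_2)$-good, with density $\delta_2$, and has a $w$-cover;*
- *$A_1,A_2\le2^{\tau\ell/2}$.*

*Then in time $2^{O(n)}$ one can find $\psi:S_1\to\mathbb F_2^{\ell'}$ such that*
$$S=\{(u,\ \xi+\psi(u)):u\in S_1,\ \xi\in S_2\}$$
*is $(\tau/4,A_1)$-good.*

*Proof* By Hoeffding's inequality and [13], we can choose $\psi$ with
$$|\mathbb E_{u\in S_1}\chi_u(x)\chi_{\psi(u)}(y)|\le2^{-w}\qquad\text{for all $x$ and all $y\ne0$}. \tag{8.2}$$

First suppose that $E$ has $e_2$ nonempty fibers $E_y=\{x:(x,y)\in E\}$, each of size between $e_1/2$ and $e_1$, where $1\le e_1\le2^\ell$. Put $\alpha_1=e_12^{-\ell}$, $\alpha_2=e_22^{-\ell'}$ and $L=2^{4\tau\ell/\kappa}$. The choice of $\tau$ gives $L^22^{2\tau\ell}\le2^{\beta w/4}$. We claim that
$$m_S(E)=O\big((\alpha_1\alpha_2)^{\beta+\tau/2}+A_1\delta_1\delta_2(e_1e_2)^{\beta-\tau/2}\big). \tag{8.3}$$
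We will use the estimate
$$\alpha_1^\beta=O\big(\delta_12^{-\tau\ell/2}e_1^{\beta-\tau/2}\big). \tag{8.4}$$

*Case $e_1e_2\ge L$ and $e_1/\alpha_2\ge L$.* Lemma 3.1(b) bounds $m_S(E)$ by a constant times
$$\big(\alpha_1^{\beta+\kappa}+A_1\delta_1e_1^{\beta-\kappa}\big)\big(\alpha_2^{\beta+\kappa}+A_2\delta_2e_2^{\beta-\kappa}\big).$$
The product of the two first terms satisfies (8.3). So does the product of the two second terms, because $A_2\le(e_1e_2)^{\kappa/2}$. The cross term containing $A_2$ is covered by (8.4). The other cross term is
$$O\big((\alpha_1\alpha_2)^\beta A_12^{\tau\ell}(\alpha_2/e_1)^\kappa\big)=O\big((\alpha_1\alpha_2)^\beta\,2^{-\tau\ell/2}\alpha_2^{\kappa/2}\big),$$
which satisfies (8.3) because $\alpha_1\ge2^{-\ell}$.

For the remaining cases, replace $S_2$ by a superset $Z$ in the definition of $S$. The resulting projection has entries
$$\delta_1\,\mathbb E_{u\in S_1}\big[\chi_u(x+x')\chi_{\psi(u)}(y+y')\big]\,P_Z(y,y').$$
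Its blocks with $y=y'$ equal $\mu(Z)P_{S_1}$. By (8.2), its other entries are at most $\delta_1\mu(Z)2^{-w}$ in absolute value.

*Case $e_1e_2<L$.* Take $Z=S_2$. Since $|E|\le2^w$,
$$m_S(E)\le\delta_2\max_ym_{S_1}(E_y)+\delta_1\delta_2 .$$
Goodness of $S_1$ and (8.4) give (8.3).

*Case $e_1/\alpha_2<L$.* Take $Z$ to be the cover. Each row of $P_Z$ has at most $2^w$ nonzero entries, and $m_{S_1}(E_y)\le\delta_1e_1$. Since $e_1<L$ and $\alpha_2>1/L$,
$$m_S(E)\le2\mu(Z)\delta_1e_1=O\big(L^{-1}2^{-(\beta+\tau)\ell}\big)=O\big((\alpha_1\alpha_2)^{\beta+\tau}\big).$$

This proves (8.3). Split a general $E$ according to the dyadic size $e_1$ of its fibers. There are $O(1+\log|E|)$ nonempty pieces, and each has density at most $\min(\mu(E),\alpha_1)$. Summing (8.3) loses a factor $O(1+\log(1/\mu(E)))$ in the first term and $O(1+\log|E|)$ in the second. Replacing $\tau/2$ by $\tau/4$ absorbs both. □

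### 8.3 Proof of Theorem 2.1

Let $J=\lceil2/\eta\rceil$. Put $\ell_j=\lceil n^{j/J}\rceil$ for $1\le j<J$, and $\ell_J=n-\sum_{j<J}\ell_j$. Starting from $\kappa_J=\eta$, define $\tau_j=\kappa_{j+1}\beta(1-\beta)/160$ and $\kappa_j=\tau_j/4$.

By Lemma 8.1, construct a block of length $\ell_j$ and density $\Theta(2^{(\tau_j-\beta)\ell_j})$ for each $j<J$. Choose the density of the last block so that the product of all the densities lies between $d^{-\beta}$ and $4d^{-\beta}$. Its logarithm is $-\beta\ell_J+o(\ell_J)$, so the lemma applies to it too.

The factors $A_j$ of these blocks satisfy $\log A_j=O(n^{(j-2)/J})$. Thus $\log A_j$ and $\log A_{j+1}$ are $o(\ell_j)$, and $A_1=O(1)$.

Start from the last block, and use Lemma 8.2 to attach blocks $J-1,\dots,1$ in turn. A glued set inherits the covers of its first block, so the hypotheses hold at every step. The total time is $2^{O(n)}$. The result $S\subseteq\mathbb F_2^n$ has size between $d^{2/p}$ and $4d^{2/p}$, and it is $(\kappa,O(1))$-good with $\kappa=\kappa_1$. That is,
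$$m_S(E)=O\big(\mu(E)^\beta\,(\mu(E)^\kappa+|E|^{-\kappa})\big).$$

Let $f$ have spectrum in $S$ with $\|f\|_2=1$, and let $u_i$ be the $i$th largest value of $f^2$. Applying the last bound to the top $i$ points gives $u_i=O\big((d/i)^{2/p}((i/d)^\kappa+i^{-\kappa})\big)$. Therefore
$$\|f\|_p^p=\frac1d\sum_{i=1}^du_i^{p/2}=O\Big(\sum_{i=1}^d\frac1i\big((i/d)^\kappa+i^{-\kappa}\big)^{p/2}\Big)=O(1).\qquad\square$$

## 9 Future Work

- *The trigonometric system.* The proof uses the subgroups of $\mathbb F_2^n$ throughout, and it does not give maximal $\Lambda(p)$ subsets of $\{1,\dots,d\}$. Extending it to the integers is the natural next problem.
- *Faster construction and smaller constants.* Our running time is polynomial in $d$, and $C_p$ is very large. BCH codes have small constants and a membership test polynomial in $\log d$. Can either be achieved at size $d^{2/p}$ for every $p$?
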